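# Beyond the Blow-Up of the Backward Heat Equation: An Infinite-Order Transition in the Rate–Distortion Function of Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Under squared error, the optimal reconstruction law of a Gaussian mixture is obtained by running the heat equation backwards, until the narrowest component collapses to a point. We ask what happens immediately afterwards. For mixtures of spherical Gaussians in $\mathbb R^d$ with unequal variances, we show that the rate–distortion function leaves the Shannon lower bound through an essential singularity. If the per-coordinate distortion exceeds the smallest variance by $\tau$, the gap is $\exp\{-(C+o(1))\tau^{-2/(d+2)}\}$, and we find $C$ in closed form. Earlier bounds give only $O(\tau^2)$. The reconstruction law, in contrast, changes abruptly. Around the collapsed component it forms concentric shells whose rescaled radii are zeros of a Bessel function. On the line, its smooth part breaks into atoms with a common spacing of order $\tau^{1/3}$. We also determine the exponent for a class of non-spherical mixtures.

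## 1 Introduction

The rate–distortion (RD) function $R(D)$ gives the least rate at which a memoryless source can be described with average distortion $D$. For continuous sources under squared error, nearly all explicit evaluations come from the Shannon lower bound (SLB). This bound is tight exactly when the source is a Gaussian smoothing, at the prescribed noise level, of another probability law. That law is then the optimal reconstruction law.

Freirich and Weinberger (2026) describe this regime dynamically. They recast the RD problem as a control problem that trades energy against terminal entropy, and show that a regular solution of the backward heat equation (BHE)
$$\partial_tp_t=-\tfrac\epsilon2\Delta p_t,\qquad t\in[0,1],$$
is an optimal trajectory. Their main closed-form example is a Gaussian mixture, in which each variance $\sigma_j^2$ shrinks to $\sigma_j^2-\epsilon t$. This solution ends at $\epsilon_0=\min_j\sigma_j^2$, where the narrowest component becomes an atom while the wider ones are still smooth. Their Figure 1 depicts a reconstruction density that becomes singular as $\epsilon$ grows, and their Assumption A1 excludes the singular regime.

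**In this paper**, we ask how the solution continues past this blow-up. How much rate is lost when $\epsilon$ slightly exceeds $\epsilon_0$, and what replaces the component of "negative variance"?

Reverse water-filling suggests freezing that component and continuing with the others, at a cost of order $(\epsilon-\epsilon_0)^2$. The optimal law does much better. It rearranges the other components to imitate the negative variance, and the remaining loss is smaller than every power of $\epsilon-\epsilon_0$.

**Our contributions:**

1. We find the **exact exponential asymptotics** of the gap to the SLB, including the constant, for all spherical mixtures with unequal variances in every dimension (Thm. 3.1).
2. For a class of non-spherical mixtures, we show that the exponent is set by the multiplicity of the smallest eigenvalue (Thm. 3.2).
3. We identify the **scaling limit of the optimal reconstruction law** at the collapsed component (Thm. 3.4).
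4. On the line, we find the asymptotic number, masses and spacing of the reconstruction atoms (Thm. 3.5).

## 2 Preliminaries

### 2.1 Theoretical background

**Rate–distortion theory** As in Freirich and Weinberger (2026), the distortion is $D=\frac12\mathbb E|X-\hat X|^2$ and the Lagrangian is $\mathcal L_{RD}(\epsilon)=\inf\{\mathcal I(X;\hat X)+D/\epsilon\}$. Rates are in nats. Let $p$ be the source density, $H(p)$ its differential entropy, and $\varphi_\epsilon$ the density of $\mathcal N(0,\epsilon I)$. The classical variational formula (Berger, 1971; Csiszár, 1974) reads
$$\mathcal L_{RD}(\epsilon)=H(p)-\tfrac d2\log(2\pi\epsilon)+G(\epsilon),\qquad G(\epsilon)\triangleq\min_Q D_{\rm KL}(p\,\|\,Q*\varphi_\epsilon).\tag{1}$$
The minimum is over probability measures, and the minimizer is the optimal reconstruction law. For our sources it exists by vague compactness and Fatou's lemma. It is unique by strict convexity of $-\log$ and injectivity of Gaussian convolution. With $h=p/(Q*\varphi_\epsilon)$, it satisfies the optimality condition
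$$h*\varphi_\epsilon\le1\ \text{ on }\mathbb R^d,\qquad\text{with equality }Q\text{-a.e.}\tag{2}$$

**The Shannon lower bound** In this normalization, $R_{\rm SLB}(D)=H(p)-\frac d2\log(4\pi eD/d)$. At $D=d\epsilon/2$, convex duality and (1) give
$$R(D)-R_{\rm SLB}(D)=\sup_{\epsilon'>0}\Big\{G(\epsilon')-\frac d2\Big(\frac\epsilon{\epsilon'}-1-\log\frac\epsilon{\epsilon'}\Big)\Big\}.\tag{3}$$
The expression in braces equals $\mathcal L_{RD}(\epsilon')-D/\epsilon'-R_{\rm SLB}(D)$, so it is concave in $1/\epsilon'$.

### 2.2 Related work

**Gaussian-mixture sources** Bounds based on coding the component label appear in Weidmann and Vetterli (2012) and Park et al. (2026). The closest work is Wang and Gündüz (2026). Their posterior-label scheme attains $R(D)$ up to the smallest component eigenvalue, and for scalar mixtures they prove that it is suboptimal beyond that point. Its rate there exceeds the SLB by order $(\epsilon-\epsilon_0)^2$. We know of no earlier upper bound of smaller order, and of no quantitative lower bound on the gap near this threshold.

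**Discrete reconstructions** Rose (1994) showed that the optimal scalar reconstruction is discrete when the SLB is not tight, and studied the resulting phase transitions. Linder and Zamir (1994) and Koch (2016) treat tightness in a different limit, $D\to0$. For the related problem of peak-limited Gaussian channels, see Li (2026) for sharp asymptotics of the number of input atoms. Counting atoms by Jensen's formula is an idea we take from Polyanskiy and Wu (2020).

**Approximation by Gaussian mixtures** Exponentially accurate approximation with a prescribed number of atoms is studied by Wu and Verdú (2010) and Ma et al. (2024). Karvonen et al. (2021) use Hermite systems with an adjusted scale for Gaussian-kernel quadrature. Kim and Sen (2026) bound the error of a KL projection onto over-smoothed Gaussian mixtures. In (1) the number of atoms is unrestricted, and the obstruction is positivity near a point mass.

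**Extremal band-limited functions** Lemma A.1 is a form of Siegel's (1935) extremal problem; see also Holt and Vaaler (1996). Quadrature at Bessel zeros is due to Frappier and Olivier (1993) and Grozev and Rahman (1995). The comparison function in Lemma A.2 is built from the potential of the semicircle law. Its relation to ellipses and Hermite polynomials is familiar from Coulomb gases (Di Francesco et al., 1994). We claim no novelty for these tools.

## 3 Rate–distortion functions past the blow-up

### 3.1 Problem statement

Let $p$ be the density of $\sum_{j=1}^Nw_j\mathcal N(\mu_j,\Sigma_j)$, with $w_j>0$, $\Sigma_j\succ0$ and distinct components. Let $\epsilon_0$ and $\sigma^2$ be the smallest and largest of all eigenvalues of the $\Sigma_j$. Let $\mathcal C$ be the set of indices $j$ for which $\epsilon_0$ is an eigenvalue of $\Sigma_j$. We call the mixture *spherical* if every $\Sigma_j$ is a multiple of $I$, which always holds when $d=1$.

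Throughout, $\epsilon=\epsilon_0+\tau$ with $\tau\downarrow0$, and $Q_\tau$ is the minimizer in (1). At $\tau=0$, the BHE gives
$$Q_0=\sum_jw_j\mathcal N(\mu_j,\Sigma_j-\epsilon_0I).$$
Write $\rho_\tau$ for the density of $\sum_{j\notin\mathcal C}w_j\mathcal N(\mu_j,\Sigma_j-\epsilon I)$, and put $\rho=\rho_0$. In the spherical case, $Q_0=\sum_{j\in\mathcal C}w_j\delta_{\mu_j}+\rho\,dx$.

We have the elementary bounds
$$0<G(\epsilon)\le d\tau^2/(4\epsilon_0^2).\tag{4}$$
The first holds because $Q_0$ has a singular part, so it is not of the form $Q*\varphi_\tau$. The second follows by taking $Q=Q_0$ and using joint convexity of the divergence. By Pinsker's inequality and convergence of characteristic functions, $Q_\tau\to Q_0$ weakly.

Past $\epsilon_0$, the solution of the BHE survives as a functional on entire functions. Let $Y\sim Q_0$, $Y_j\sim\mathcal N(\mu_j,\Sigma_j-\epsilon_0I)$ and $Z\sim\mathcal N(0,I)$ be independent, and set
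$$L_\tau F\triangleq\mathbb E\,F(Y+i\sqrt\tau Z).$$
Suppose $F=g*\varphi_\epsilon$ with $g$ of polynomial growth. Since $\mathbb E\varphi_\epsilon(x+i\sqrt\tau Z)=\varphi_{\epsilon_0}(x)$, Fubini's theorem gives
$$L_\tau F=\int gp=\sum_{j\in\mathcal C}w_j\,\mathbb EF(Y_j+i\sqrt\tau Z)+\int F\rho_\tau.\tag{5}$$
The gap $G$ measures how well a probability law can imitate $L_\tau$.

**Assumption:** $\sigma^2>\epsilon_0$. The remaining case is treated in § 3.4.

### 3.2 The gap to the Shannon lower bound

Define
$$\theta=\sqrt{\frac{\epsilon_0}{2\sigma^2-\epsilon_0}},\qquad \Lambda=4\epsilon_0\Big(1-\frac{\epsilon_0}{\sigma^2}\Big)\frac{\operatorname{artanh}\theta}{\theta}.\tag{6}$$
Let $B$ be the open unit ball of $\mathbb R^d$. For a spherical mixture, define also
$$\kappa_d=\frac{|B|}{(d+2)(2\pi)^d},\qquad\lambda=\min_{j\in\mathcal C}\frac{\rho(\mu_j)}{w_j},\qquad\omega_\tau=\Big(\frac{\lambda}{\kappa_d\tau}\Big)^{1/(d+2)}.\tag{7}$$

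**Theorem 3.1.** *For a spherical mixture, as $\tau\downarrow0$,*
$$\boxed{G(\epsilon_0+\tau)=\exp\Big\{-(1+o(1))\,\Lambda\Big(\frac{\lambda}{\kappa_d\tau}\Big)^{2/(d+2)}\Big\}.}\tag{8}$$
*The same formula holds for $R(D)-R_{\rm SLB}(D)$ at $D=d(\epsilon_0+\tau)/2$.*

Heuristically, the collapsed component must lose a second moment of order $w_j\tau$. Pulling in the background from a ball of radius $r$ removes a second moment of order $\rho(\mu_j)r^{d+2}$, so $r$ is of order $1/\omega_\tau$. Gaussian noise hides structure at this scale up to an error $e^{-c\omega_\tau^2}$.

For non-spherical components, the number of collapsing directions takes the place of $d$.

**Theorem 3.2.** *Suppose that $\mathcal C=\{1\}$, that $\epsilon_0$ has multiplicity $d_0$ as an eigenvalue of $\Sigma_1$, and that $\Sigma_2\succ\Sigma_1$. There are $c,C>0$ such that, for small $\tau$,*
$$\exp\{-C\tau^{-2/(d_0+2)}\}\le G(\epsilon_0+\tau)\le\exp\{-c\tau^{-2/(d_0+2)}\}.$$
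*Bounds of the same form hold for $R(D)-R_{\rm SLB}(D)$ at $D=d(\epsilon_0+\tau)/2$.*

Under these hypotheses, a simple smallest eigenvalue gives the exponent $2/3$ in every dimension.

**Fourier analysis past the blow-up** The Fourier formula for the BHE (Freirich and Weinberger, 2026, Eq. (19)) proposes
$$L_\tau e^{i\xi\cdot x}=e^{\epsilon|\xi|^2/2}\,\mathbb Ee^{i\xi\cdot X}$$
as the characteristic function of the reconstruction. For $\tau>0$ this is not a characteristic function. Our lower bounds rest on the fact that a small gap still forces agreement with it on a large ball.

**Proposition 3.3.** *Consider any mixture with $\sigma^2>\epsilon_0$. Suppose that, along a sequence $\tau\downarrow0$, we have $\omega\to\infty$, $\tau\omega^2=O(1)$ and $G(\epsilon)\le e^{-\Lambda\omega^2}$. Then for each $\beta\in(0,1)$ there is $\eta>0$ such that*
$$\sup_{|\xi|\le2\beta\omega}\Big|\int e^{i\xi\cdot x}\,dQ_\tau-L_\tau e^{i\xi\cdot x}\Big|=O(e^{-\eta\omega^2}).$$

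### 3.3 The reconstruction distribution

Let $r_1<r_2<\cdots$ be the positive zeros of the Bessel function $J_{d/2+1}$. Let $\mathsf U_r$ be the uniform probability on the sphere $|x|=r$. We use the convention $|S^0|=2$.

**Theorem 3.4.** *Let the mixture be spherical, and let $j\in\mathcal C$ attain the minimum in (7). Define*
$$\nu_\tau(A)=\frac{\omega_\tau^d}{\rho(\mu_j)}\,Q_\tau\Big(\mu_j+\frac A{\omega_\tau}\Big).$$
*Then $Q_\tau(\mu_j+B/\omega_\tau)\to w_j$, and $|x|^2\nu_\tau\to|x|^2\nu$ vaguely on $\mathbb R^d$, where*
$$\nu=\sum_{l\ge1}\frac{2|S^{d-1}|\,r_l^{d-2}}{J_{d/2}(r_l)^2}\,\mathsf U_{r_l}.\tag{9}$$

The collapsed component therefore remains a tight cluster, surrounded by an asymptotically empty region and then by shells. The limit depends only on $d$. It is rotation invariant even when the source has no symmetry.

On the line we can describe the whole background.

**Theorem 3.5.** *Let $d=1$, so that $\omega_\tau=(3\pi\lambda/\tau)^{1/3}$. For small $\tau$, the support of $Q_\tau$ is locally finite. For every bounded interval $J$,*
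$$\omega_\tau^{-1}\,\#(J\cap\operatorname{supp}Q_\tau)\longrightarrow|J|/\pi.$$
*All but $o(\omega_\tau)$ of the atoms $y\in J$ have mass $(1+o(1))\pi\rho(y)/\omega_\tau$ and lie at distance $(1+o(1))\pi/\omega_\tau$ from the next atom.*

Thus the ratio $\rho(\mu_j)/w_j$ at a single point fixes the spacing on every bounded interval, however far that interval is from $\mu_j$. All proofs are in the appendices.

### 3.4 Special cases

**A scalar scale mixture** For $\frac12\mathcal N(0,1)+\frac12\mathcal N(0,2)$, we have $\Lambda=\sqrt3\log(2+\sqrt3)$ and $\lambda=(2\pi)^{-1/2}$. Hence
$$\log\frac1{G(1+\tau)}\sim\sqrt3\,\log(2+\sqrt3)\Big(\frac{9\pi}2\Big)^{1/3}\tau^{-2/3}\approx5.52\,\tau^{-2/3}.$$
The atom spacing is asymptotically about $2.02\,\tau^{1/3}$. As for every scalar mixture, (9) puts mass $\pi(1+r^{-2})$ at each nonzero root of $\tan r=r$.

**The three-component example** Freirich and Weinberger (2026, § 5.1) use equal weights, means $-0.4,0,0.4$ and variances $0.04,0.05,0.06$. Here $\Lambda\approx0.0665$ and $\lambda\approx1.34\times10^{-3}$, so the coefficient of $\tau^{-2/3}$ is about $0.0036$. It is small because the background is thin at the collapsing mean. Formula (8) should be expected to be accurate for this source only at very small $\tau$.

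**Equal variances** If $\sigma^2=\epsilon_0$, there is no background and $G(\epsilon)\asymp\tau^2$. The upper bound is (4).

For the lower bound, take $F=\Psi^2\prod_j|x-\mu_j|^2$, where $\Psi$ is a real band-limited Schwartz function that vanishes at no $\mu_j$. Then $F=g_\tau*\varphi_\epsilon$ with $g_\tau$ uniformly bounded. Taylor's formula gives $L_\tau F\le-c\tau$, whereas $\int F\,dQ_\tau\ge0$. By (5), $\|p-Q_\tau*\varphi_\epsilon\|_1\ge c'\tau$, and Pinsker's inequality applies.

Adding one wider spherical component, of any positive weight, therefore changes the transition from second order to infinite order.

## 4 Conclusion

When the backward heat flow of a spherical mixture with unequal variances blows up, the Shannon formula for the rate stays correct to all algebraic orders. The reconstruction law meanwhile becomes singular, at an explicit length scale and with a universal local profile. We have not determined the prefactor in (8), the sharp constant in Thm. 3.2, or the behavior of non-spherical mixtures outside the hypotheses of that theorem.

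## References

- T. Berger. *Rate Distortion Theory*. Prentice-Hall, 1971.
- R. P. Boas. *Entire Functions*. Academic Press, 1954.
- I. Csiszár. On an extremum problem of information theory. *Studia Sci. Math. Hungar.*, 1974.
- P. Di Francesco, M. Gaudin, C. Itzykson, F. Lesage. Laughlin's wave functions, Coulomb gases and expansions of the discriminant. *Int. J. Mod. Phys. A*, 1994.
- C. Frappier, P. Olivier. A quadrature formula involving zeros of Bessel functions. *Math. Comp.*, 1993.
- D. Freirich, N. Weinberger. An optimal diffusion approach to quadratic rate–distortion problems: New solution and approximation methods. 2026.
- G. R. Grozev, Q. I. Rahman. A quadrature formula with zeros of Bessel functions as nodes. *Math. Comp.*, 1995.
- J. Holt, J. Vaaler. The Beurling–Selberg extremal functions for a ball in Euclidean space. *Duke Math. J.*, 1996.
- W. Jiang, C.-H. Zhang. General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.*, 2009.
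- T. Karvonen, C. Oates, M. Girolami. Integration in reproducing kernel Hilbert spaces of Gaussian kernels. *Math. Comp.*, 2021.
- T. Kim, B. Sen. Empirical Bayes estimation and inference via smooth nonparametric maximum likelihood. arXiv:2603.27843, 2026.
- T. Koch. The Shannon lower bound is asymptotically tight. *IEEE Trans. Inf. Theory*, 2016.
- L. Li. Support asymptotics of the capacity-achieving input distribution for the Gaussian channel with peak and average power constraints via heat flow. arXiv:2612.25946, 2026.
- T. Linder, R. Zamir. On the asymptotic tightness of the Shannon lower bound. *IEEE Trans. Inf. Theory*, 1994.
- Y. Ma, Y. Wu, P. Yang. On the best approximation by finite Gaussian mixtures. arXiv preprint, 2024.
- B. Park, C. Park, Y. Park, N. Lee. PrismQuant: Rate-distortion-optimal vector quantization for Gaussian-mixture sources. arXiv:2605.15507, 2026.
- Y. Polyanskiy, Y. Wu. Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv preprint, 2020.
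- K. Rose. A mapping approach to rate-distortion computation and analysis. *IEEE Trans. Inf. Theory*, 1994.
- C. L. Siegel. Über Gitterpunkte in convexen Körpern und ein damit zusammenhängendes Extremalproblem. *Acta Math.*, 1935.
- W. Wang, D. Gündüz. Rate-distortion theory of Gaussian mixtures via posterior label sampling. arXiv:2610.15549, 2026.
- C. Weidmann, M. Vetterli. Rate distortion behavior of sparse sources. *IEEE Trans. Inf. Theory*, 2012.
- Y. Wu, S. Verdú. The impact of constellation cardinality on Gaussian channel capacity. *Allerton*, 2010.

## A Two extremal problems

Constants $c,C,\eta>0$ do not depend on $\tau$ and may change from line to line. All estimates are for sufficiently small $\tau$.

### A.1 Nonnegative band-limited functions

Let $\mathcal S_r$ be the set of real Schwartz functions whose Fourier transforms have compact support in $rB$. Let $\mathcal H$ be the space of real $\Psi$ with $\hat\Psi\in H_0^1(B)$. Equivalently, $(1+|x|)\Psi\in L^2$ and $\hat\Psi$ is supported in $\bar B$. The set $\mathcal S_1$ is dense in $\mathcal H$, and convergence in $\mathcal H$ implies uniform convergence. Put
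$$\mathcal E(\Psi_1,\Psi_2)=\int|x|^2\Psi_1\Psi_2-\frac d{\kappa_d}\Psi_1(0)\Psi_2(0),\qquad K(x)=\frac{J_{d/2+1}(|x|)}{|x|^{d/2+1}}.$$

**Lemma A.1.** *(i) $\mathcal E(\Psi,\Psi)\ge0$ on $\mathcal H$, with equality for $\Psi=K$.*

*(ii) Let $\Phi$ be entire with $|\Phi(z)|\le Ce^{2\beta|\operatorname{Im}z|}$, nonnegative and integrable on $\mathbb R^d$, and zero at the origin. Then*
$$\Delta\Phi(0)\le2\kappa_d\beta^{d+2}\int\Phi.$$
*The constant is optimal even among such functions in $\mathcal S_{2\beta}$.*

*Proof.* (i) Integration by parts gives
$$\Psi(0)=-\frac1{d(2\pi)^d}\int_B\xi\cdot\nabla\hat\Psi\,d\xi.$$
Apply Cauchy–Schwarz, Plancherel's identity, and $(2\pi)^{-d}\int_B|\xi|^2=d\kappa_d$. Equality holds for $\hat\Psi=(1-|\xi|^2)_+$, whose inverse transform is a multiple of $K$.

(ii) Rescale to $\beta=1$ and average over $O(d)$. Then $\Phi(x)=|x|^2\gamma(|x|)$, where $\gamma$ is even, entire of exponential type at most 2, and bounded and nonnegative on $\mathbb R$. By the Fejér–Riesz–Akhiezer theorem (Boas, 1954, § 7.5), $\gamma=|A|^2$ on $\mathbb R$ for some entire $A$ of type at most 1. We may take $A(0)\ge0$.

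Let $A_0$ be the entire extension of the even part of $\operatorname{Re}A|_{\mathbb R}$. Then $A_0^2\le\gamma$ on $\mathbb R$, with equality at 0. By Phragmén–Lindelöf, $|A_0(\zeta)|\le Ce^{|\operatorname{Im}\zeta|}$. Since $|\operatorname{Im}\sqrt{z\cdot z}|\le|\operatorname{Im}z|$, the Paley–Wiener theorem shows that $\Psi(x)=A_0(|x|)$ lies in $\mathcal H$. By (i),
$$\Delta\Phi(0)=2d\,\Psi(0)^2\le2\kappa_d\int|x|^2\Psi^2\le2\kappa_d\int\Phi.$$
For optimality, take $\Phi=|x|^2\Psi^2$ with $\Psi\in\mathcal S_1$ tending to $K$ in $\mathcal H$. ∎

### A.2 From growth bounds to local bandwidth

Given $0\le a<m$ and $b>0$, define
$$k=\sqrt{(m-a)(m+b)},\qquad u_0=\operatorname{artanh}\sqrt{\frac{m-a}{m+b}},$$
$$a_u=m-k\tanh u,\qquad b_u=k\coth u-m\qquad(u>0).$$
Both $a_u$ and $b_u$ decrease strictly in $u$, and $a_{u_0}=a$, $b_{u_0}=b$.

**Lemma A.2.** *Let $\Omega>0$, and let $v$ be subharmonic on $\mathbb C$ with*
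$$v(s)\le ms^2,\qquad v(s+it)\le\frac{u_0}k\Omega^2+as^2+bt^2\qquad(s,t\in\mathbb R).$$
*Then $v(it)\le2\Omega t+(k+b)t^2$ for $t\ge0$.*

*Proof.* Put $\ell=\Omega/k$ and $s+it=\ell\cosh(u+i\vartheta)$. On the cylinder $0\le u\le u_0$, $\vartheta\in\mathbb R/2\pi\mathbb Z$, consider
$$U=m(s^2-t^2)+k\ell^2\big(u-\tfrac12\sinh2u\cos2\vartheta\big)=k\ell^2u+a_us^2+b_ut^2.$$
The first expression shows that $U$ is harmonic and equals $ms^2$ at $u=0$. The second shows that it equals $u_0\Omega^2/k+as^2+bt^2$ at $u=u_0$. The maximum principle gives $v\le U$.

At $\vartheta=\pi/2$ we have $t=\ell\sinh u$, and
$$U\le k\ell^2(u+\sinh u\cosh u)\le k\ell t+kt(\ell+t).$$
This proves the claim for $t\le\ell\sinh u_0$. For larger $t$, use the second hypothesis and $k\ell^2u_0\le\Omega t$. ∎

Unless stated otherwise, from now on
$$m=\frac1{2(\sigma^2-\epsilon_0)},\qquad a=\frac1{2(2\sigma^2-\epsilon_0)},\qquad b=\frac1{2\epsilon_0}.$$
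Then $\tanh u_0=\theta$ and $k=\theta\sigma^2/(2\epsilon_0(\sigma^2-\epsilon_0))$. Substitution gives
$$\frac{2u_0}k=\Lambda,\qquad\frac{ab}{a+b}=\frac1{4\sigma^2},\qquad a_{2u_0}=0.\tag{10}$$
In particular, $k>m$.

## B Proof of Prop. 3.3

Write $Q=Q_\tau$ and $q=Q*\varphi_\epsilon$. Fix $\beta<\beta_1<1$ and put $n=\lceil\beta_1^2\omega^2/(2k)\rceil$. Call a quantity *negligible* if it is $O(e^{-\eta\omega^2})$ for some $\eta>0$, uniformly in $|\xi|\le2\beta\omega$.

**Step 1: truncating a plane wave.** Let $e_\alpha$ be the orthonormal Hermite functions in $L^2(\mathbb R^d)$ with Gaussian factor $e^{-k|x|^2/2}$. Mehler's formula states that, for $0<t<1$ and $z,z'\in\mathbb C^d$,
$$\sum_\alpha t^{|\alpha|}e_\alpha(z)e_\alpha(z')=\Big(\frac k{\pi(1-t^2)}\Big)^{d/2}\exp\Big\{-\frac k4\Big[\frac{1-t}{1+t}(z+z')^2+\frac{1+t}{1-t}(z-z')^2\Big]\Big\},$$
where $z^2=z\cdot z$. Take $z=x+iy$, $z'=\bar z$ and $t=e^{-2u}$. Cauchy–Schwarz then gives, for any coefficients and any $u>0$,
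$$\Big|e^{mz^2/2}\sum c_\alpha e_\alpha(z)\Big|^2\le C_u\Big(\sum e^{2u|\alpha|}|c_\alpha|^2\Big)e^{a_u|x|^2+b_u|y|^2}.\tag{11}$$

Let $c_\alpha$ now be the Hermite coefficients of $e^{i\xi\cdot x/2-m|x|^2/2}$. Integrating Mehler's kernel against this function and its conjugate gives
$$\sum t^{|\alpha|}|c_\alpha|^2=\Big(\frac{4\pi k}{(k+m)^2-(k-m)^2t^2}\Big)^{d/2}\exp\frac{(t-1)|\xi|^2}{4(k+m+(k-m)t)}.$$
By analyticity this holds for $|t|<(k+m)/(k-m)$.

Choose $t>1$ close to 1, and then $u_1\in(0,u_0)$ small, so that $(t-1)\beta^2<\beta_1^2(\log t-2u_1)$. Then
$$\sum_{|\alpha|>n}e^{2u_1|\alpha|}|c_\alpha|^2\le C\,(e^{2u_1}/t)^n\,e^{(t-1)\beta^2\omega^2/(2k)}$$
is negligible. Put $T(z)=e^{mz^2/2}\sum_{|\alpha|\le n}c_\alpha e_\alpha(z)$. By (11),
$$|T(z)-e^{i\xi\cdot z/2}|^2\le Ce^{-\eta\omega^2}e^{a_{u_1}|x|^2+b_{u_1}|y|^2}.\tag{12}$$

Let $T^*(z)=\overline{T(\bar z)}$. Since $0<a_{u_1}<m$, we have $\mathbb Ee^{a_{u_1}|Y|^2}<\infty$. Also $|e^{\pm i\xi\cdot z/2}|\le e^{\omega|y|}$ and $\tau\omega^2=O(1)$. Therefore (12) shows that
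$$L_\tau(T^2)-L_\tau e^{i\xi\cdot x}\quad\text{and}\quad L_\tau(TT^*)-1\quad\text{are negligible.}\tag{13}$$

**Step 2: deconvolution.** Let $F$ be $T^2$ or $TT^*$. Since $\sum|c_\alpha|^2=(\pi/m)^{d/2}$, (11) gives
$$|F(x+iy)|\le C_ue^{2nu+a_u|x|^2+b_u|y|^2}.$$
For fixed $u>u_0$ and small $\tau$, we have $0<k-m<b_u<1/(2\epsilon)$. The function $F$ is a polynomial times $e^{-(k-m)z^2}$. Hence $F=g*\varphi_\epsilon$, where $g(x)=\mathbb EF(x+i\sqrt\epsilon Z)$ is a Schwartz function.

Shifting the contour gives, for every $x_0\in\mathbb R^d$,
$$g(x)=(2\pi\epsilon)^{-d/2}\int F(x_0+iy)\,e^{(x_0+iy-x)^2/(2\epsilon)}\,dy.$$
Consequently
$$|g(x)|\le C_ue^{2nu+a_u|x_0|^2+b|x-x_0|^2}.$$
We use this bound twice. With $u=2u_0$ and $x_0=x$, (10) gives $\|g\|_\infty\le Ce^{4nu_0}$.

Next fix $u\in(u_0,2u_0)$ with $\beta_1^2u<u_0$, and minimize over $x_0$. The resulting coefficient of $|x|^2$ is $a_ub/(a_u+b)$, which is less than $1/(4\sigma^2)$ by (10). Hence $\|g\|_{L^2(p)}\le Ce^{2nu}$.

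Now use (5), the bound $|q-p|\le2\sqrt p\,|\sqrt q-\sqrt p|+(\sqrt q-\sqrt p)^2$, and $\int(\sqrt q-\sqrt p)^2\le G$. They give
$$\Big|\int F\,dQ-L_\tau F\Big|=\Big|\int g(q-p)\Big|\le Ce^{2nu}\sqrt G+Ce^{4nu_0}G.$$
Since $G\le e^{-2u_0\omega^2/k}$, both terms are negligible. With (13), we conclude that
$$\int T^2dQ-L_\tau e^{i\xi\cdot x}\quad\text{and}\quad\int|T|^2dQ-1\quad\text{are negligible.}\tag{14}$$

**Step 3: removing the truncation.** Let $A=\{|x|\le c\omega\}$. For small enough $c$, (12) shows that $T-e^{i\xi\cdot x/2}$ is uniformly negligible on $A$. Adding centered Gaussian noise increases the norm of a point with probability at least $1/2$. Thus
$$Q(A^c)\le2\int_{A^c}q\le2\int_{A^c}p+C\sqrt G,$$
which is negligible.

The second statement in (14) now shows that $\int_{A^c}|T|^2dQ$ is negligible. Therefore so is $\int(T^2-e^{i\xi\cdot x})\,dQ$. The first statement in (14) completes the proof. ∎

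## C Proofs of the theorems

### C.1 A dual certificate

Let $q=Q_\tau*\varphi_\epsilon$, $h=p/q$ and $\delta=\int q(h-1)^2=\int p(h-1)$.

**Lemma C.1.** *We have $h(x)\le C(1+|x|)^d$ and $G\le\delta<\infty$. There is an entire function $F_\tau$, nonnegative on $\mathbb R^d$ and zero on $\operatorname{supp}Q_\tau$, such that*
$$\int F_\tau\rho_\tau+\sum_{j\in\mathcal C}w_j\mathbb EF_\tau(Y_j)\le1,\tag{15}$$
$$\sum_{j\in\mathcal C}w_j\,\mathbb E\big[F_\tau(Y_j)-F_\tau(Y_j+i\sqrt\tau Z)\big]=1,\tag{16}$$
$$|F_\tau(x+iy)|\le\delta^{-1}e^{b|y|^2}\,(|1-h|*\varphi_\epsilon)(x).\tag{17}$$

*Proof.* Since $Q_\tau\to Q_0$, we have $q(x)\ge ce^{-C|x|^2}$. As in Jiang and Zhang (2009), Jensen's inequality under the posterior gives
$$|\nabla\log q(x)|^2\le\frac2\epsilon\log\frac{(2\pi\epsilon)^{-d/2}}{q(x)}\le C(1+|x|^2).$$
Also $|\nabla\log p(x)|\le C(1+|x|)$. Hence $h\ge c\,h(x)$ on the ball of radius $1/(1+|x|)$ about $x$, and (2) gives the bound on $h$. It follows that $\delta<\infty$. Moreover $G=\int p\log h\le\delta$.

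The function $f=(1-h)*\varphi_\epsilon$ is entire. By (2), it is nonnegative on $\mathbb R^d$ and vanishes on the support. By (5), $L_\tau f=-\delta$. Set
$$F_\tau=f\Big/\Big(\delta+\int f\rho_\tau+\sum_{j\in\mathcal C}w_j\mathbb Ef(Y_j)\Big).$$
Then (15) is immediate, and (16) follows from (5). Finally, (17) follows from $|\varphi_\epsilon(x+iy)|=e^{|y|^2/(2\epsilon)}\varphi_\epsilon(x)$. ∎

By (16), $F_\tau\not\equiv0$. So $Q_\tau$ is singular, and its support is locally finite when $d=1$.

### C.2 Proof of Thm. 3.1

Write $\omega=\omega_\tau$. Note that $\tau\omega^{d+2}=\lambda/\kappa_d$ and $\tau\omega^2\to0$.

**Lemma C.2.** *Let $\beta>0$, and suppose $G\le e^{-\Lambda\beta^2\omega^2}$ along a sequence $\tau\downarrow0$. For $\Phi\in\mathcal S_{2\beta}$, uniformly in $y$,*
$$\omega^d\!\int\Phi(\omega(x-y))\,dQ_\tau(x)=\rho(y)\!\int\Phi+\omega^d\sum_{j\in\mathcal C}w_j\big(e^{-\tau\omega^2\Delta/2}\Phi\big)(\omega(\mu_j-y))+o(1).\tag{18}$$
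*If also $\Phi(0)=0$, then the measures $\nu_\tau$ of Thm. 3.4 satisfy*
$$\int\Phi\,d\nu_\tau\longrightarrow\int\Phi-\frac{\Delta\Phi(0)}{2\kappa_d}.\tag{19}$$
*Consequently $\beta\le1$.*

*Proof.* Apply Prop. 3.3 with $\beta\omega$ in place of $\omega$. By Fourier inversion, we may replace $Q_\tau$ by $L_\tau$ on the left of (18), with error $O(\omega^de^{-\eta\omega^2})$. Then (5) gives (18).

The functions $e^{-\tau\omega^2\Delta/2}\Phi$ are bounded in the Schwartz space and equal $\Phi-\frac12\tau\omega^2\Delta\Phi+O(\tau^2\omega^4)$. Take $y=\mu_j$ for a minimizing $j$. The other terms of the sum tend to zero, and $w_j\lambda=\rho(\mu_j)$ gives (19).

If $\beta>1$, the optimality statement in Lemma A.1(ii) provides a nonnegative $\Phi$ for which the limit in (19) is negative. This is impossible. ∎

**Lemma C.3.** *Let $\beta>0$, and suppose $G\ge e^{-\Lambda\beta^2\omega^2}$ along a sequence $\tau\downarrow0$. For every $\beta'>\beta$ and $R>0$,*
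$$|F_\tau(x+iy)|\le C\omega^de^{2\beta'\omega|y|+C|y|^2}\qquad(|x|\le R,\ y\in\mathbb R^d).\tag{20}$$
*Along a subsequence, the functions $\omega^{-d}F_\tau(\mu_j+z/\omega)$, $j\in\mathcal C$, converge locally uniformly to entire functions $\Phi_j$, not all zero. Moreover $\beta\ge1$.*

*Proof.* Split the following integral at $|x|=\omega^2$ and use Lemma C.1:
$$\int p(1-h)^2=\int qh(1-h)^2\le C\omega^{2d}\delta+Ce^{-c\omega^4}\le C\omega^{2d}\delta.$$
The last step uses $\delta\ge G\ge e^{-\Lambda\beta^2\omega^2}$.

Because the mixture is spherical, $p(x)\ge ce^{-|x|^2/(2\tilde\sigma^2)}$ for each $\tilde\sigma^2\in(\epsilon_0,\sigma^2)$. A Gaussian integration gives
$$\int\frac{\varphi_\epsilon(x-x')^2}{p(x')}\,dx'\le Ce^{|x|^2/(2\tilde\sigma^2-\epsilon)}.$$
By (17) and Cauchy–Schwarz, for every $a'>a$,
$$|F_\tau(x+iy)|\le C\omega^d\exp\big\{\tfrac12\Lambda\beta^2\omega^2+a'|x|^2+b|y|^2\big\}.$$
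Similarly, for every $m'>m$ we have $\rho_\tau(x)\ge ce^{-m'|x|^2}$, so (15) gives $\int F_\tau e^{-m'|x|^2}\le C$.

For a real unit vector $\mathbf e$, put
$$v(\zeta)=\log\int_{|x|\le R+1}|F_\tau(x+\zeta\mathbf e)|\,dx.$$
This is the logarithm of the norm of a holomorphic $L^1$-valued function, so it is subharmonic. For any $a'>a$ and $m'>m$, the preceding bounds give, uniformly in $\mathbf e$,
$$v(s)\le C+m's^2,\qquad v(s+it)\le C+d\log\omega+\tfrac12\Lambda\beta^2\omega^2+a's^2+bt^2.$$
By (10) and continuity, if $(a',m')$ is close enough to $(a,m)$, then Lemma A.2 applies to $v-C$ with parameters $(a',m',b)$ and $\Omega=\beta'\omega$. Thus
$$\int_{|x|\le R+1}|F_\tau(x+iy)|\,dx\le Ce^{2\beta'\omega|y|+C|y|^2}.$$
The mean-value inequality on a ball of radius $1/\omega$ in $\mathbb C^d$ gives (20).

Montel's theorem now gives subsequential limits with $|\Phi_j(z)|\le Ce^{2\beta'|\operatorname{Im}z|}$ and $\Phi_j\ge0$ on $\mathbb R^d$. The points $Y_j=\mu_j$, $j\in\mathcal C$, are distinct. So (15) and Fatou's lemma yield
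$$\Phi_j(0)=0,\qquad\sum_{j\in\mathcal C}\rho(\mu_j)\int\Phi_j\le1.$$

Expand (16) by Taylor's formula. The odd terms have mean zero. By (20) and Cauchy's estimates, the fourth-order remainder is $O(\tau^2\omega^{d+4})=o(1)$. Using Lemma A.1(ii) and $w_j\lambda\le\rho(\mu_j)$, we obtain
$$1=\sum_{j\in\mathcal C}\frac{w_j\lambda}{2\kappa_d}\Delta\Phi_j(0)\le(\beta')^{d+2}\sum_{j\in\mathcal C}\rho(\mu_j)\int\Phi_j\le(\beta')^{d+2}.$$
Hence some $\Phi_j$ is nonzero. Letting $\beta'\downarrow\beta$ gives $\beta\ge1$. ∎

Lemmas C.2 and C.3 together prove (8).

It remains to pass to $R(D)$. The expression in braces in (3) is positive at $\epsilon'=\epsilon$. At $\epsilon'=\epsilon\pm\tau^2$ it is at most $G(\epsilon')-c\tau^4$, which is negative. Concavity in $1/\epsilon'$ gives
$$G(\epsilon)\le R(D)-R_{\rm SLB}(D)\le\sup_{|\epsilon'-\epsilon|\le\tau^2}G(\epsilon').\tag{21}$$
Since $\omega_{\tau\pm\tau^2}\sim\omega_\tau$, the theorem follows. ∎

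### C.3 Proof of Thm. 3.2

**Lower bound.** Let $\Pi$ be the orthogonal projection onto $\ker(\Sigma_1-\epsilon_0I)\cong\mathbb R^{d_0}$. On this space fix $\Phi=|x|^2\Psi^2$, with $\Psi\in\mathcal S_1$ and $\Psi(0)\ne0$.

Let $\omega=A\tau^{-1/(d_0+2)}$, and suppose $G\le e^{-\Lambda\omega^2}$ along a sequence. Since $\Pi Y_1=\Pi\mu_1$, Prop. 3.3 and (5) give, as in Lemma C.2,
$$0\le\omega^{d_0}\int\Phi(\omega\Pi(x-\mu_1))\,dQ_\tau\longrightarrow\rho_\Pi\int\Phi-\tfrac12w_1A^{d_0+2}\Delta\Phi(0).$$
Here $\rho_\Pi$ is the density of the projection of $\rho\,dx$ at $\Pi\mu_1$. For large fixed $A$ the limit is negative, a contradiction.

**Upper bound.** Put $\Omega^2=1+\log^+(1/\delta)$. Since $G\le\delta$, it suffices to prove $\tau\Omega^{d_0+2}\ge c$. We may assume $\tau\Omega^2\le1$.

Let $W$ be the density of $\mathcal N(\mu_1,\Sigma_1-\epsilon_0I+\eta I)$, where $\eta>0$ is fixed with $\Sigma_1+2\eta I\prec\Sigma_2$. Comparing Gaussian exponents gives, for real $x,x'$,
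$$W(x-x')\le Ce^{C|x'|^2}\rho_\tau(x),\qquad\mathbb P(|Y_1-x|\le1/\Omega)\le C\Omega^{d_0-d}W(x).\tag{22}$$

Consider the subharmonic function $v(\zeta)=\log\int|F_\tau(x+\zeta\mathbf e)|W(x)\,dx$. By (15) and (22), $v(s)\le C+Cs^2$. By (2), $|1-h|*\varphi_\epsilon\le2$, so (17) gives $v(s+it)\le C+\Omega^2+bt^2$. Apply Lemma A.2 with $a=0$, a large fixed $m$, and a constant multiple of $\Omega$. It yields
$$\int|F_\tau(x+iy)|W(x)\,dx\le Ce^{C\Omega|y|+C|y|^2}.$$

Cauchy's estimate bounds $|\nabla^2F_\tau(z)|$ by $C\Omega^{2d+2}$ times the integral of $|F_\tau|$ over the ball of radius $1/\Omega$ about $z$ in $\mathbb C^d$. With the second bound in (22), this gives
$$\mathbb E|\nabla^2F_\tau(Y_1+iy)|\le C\Omega^{d_0+2}e^{C\Omega|y|+C|y|^2}.$$
Taylor's formula in (16), whose linear term has mean zero, now gives $1\le C\tau\Omega^{d_0+2}$.

The argument for (21) applies unchanged and transfers both bounds to $R(D)$. ∎

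### C.4 Proof of Thm. 3.4

By Thm. 3.1, Lemma C.2 applies for every $\beta<1$. Hence (18) and (19) hold for all $\Phi\in\mathcal S_2$, with $\Phi(0)=0$ in the case of (19).

Apply (19) to $|x|^2\Psi^2$ and $|x|^4\Psi^2$, where $\Psi\in\mathcal S_1$. The first choice shows that the measures $|x|^2\nu_\tau$ are locally bounded. The second shows that the measures $|x|^2\Psi^2\nu_\tau$ are tight. By polarization, every subsequential vague limit $\bar\nu$ of $|x|^2\nu_\tau$ satisfies
$$\int\Psi_1\Psi_2\,d\bar\nu=\mathcal E(\Psi_1,\Psi_2)\tag{23}$$
on $\mathcal S_1$. A sequence in $\mathcal S_1$ that converges in $\mathcal H$ converges uniformly, and by (23) it is Cauchy in $L^2(\bar\nu)$. So (23) extends to $\mathcal H$.

**Support.** Taking $\Psi_1=\Psi_2=K$ gives $\int K^2d\bar\nu=0$. Since $K(0)\ne0$, the measure $\bar\nu$ is carried by the spheres $S_l=\{|x|=r_l\}$.

**Uniformity.** Let
$$K_l(x)=\frac{|x|^2K(x)}{|x|^2-r_l^2},$$
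which lies in $\mathcal H$ by Paley–Wiener. It vanishes at 0 and on every $S_{l'}$ with $l'\ne l$. On $S_l$ it equals $\gamma_l=\frac12r_l^{-d/2}J_{d/2}(r_l)\ne0$. By (23),
$$\gamma_l\int_{S_l}\Psi\,d\bar\nu=\int|x|^2K_l\Psi\,dx\qquad(\Psi\in\mathcal H).\tag{24}$$
The right side is unchanged by orthogonal transformations of $\Psi$. So the Fourier transform of $\bar\nu|_{S_l}$ is $O(d)$-invariant on $B$, and hence everywhere by analyticity. Thus $\bar\nu|_{S_l}$ is uniform.

**Masses.** Lommel's integrals give
$$\int_0^1tJ_{d/2}(r_lt)J_{d/2}(rt)\,dt=\frac{rJ_{d/2+1}(r)J_{d/2}(r_l)}{r^2-r_l^2},\qquad\int_0^1tJ_{d/2}(r_lt)^2\,dt=\tfrac12J_{d/2}(r_l)^2.$$
Parseval's identity for the Hankel transform therefore yields
$$\int|x|^2K_l^2\,dx=|S^{d-1}|\int_0^\infty\frac{r^3J_{d/2+1}(r)^2}{(r^2-r_l^2)^2}\,dr=\tfrac12|S^{d-1}|.$$
Taking $\Psi=K_l$ in (24) gives $\bar\nu(S_l)=|S^{d-1}|/(2\gamma_l^2)$. Hence $\bar\nu=|x|^2\nu$ for every subsequential limit.

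**The central cluster.** Take $\Psi\in\mathcal S_1$ with $\Psi(0)=1$ and no zeros in $\bar B$. By (18), the measures $\rho(\mu_j)\omega^{-d}\Psi^2\nu_\tau$ have total mass tending to $w_j$. By (19), their second moments tend to zero. They therefore converge to $w_j\delta_0$, which gives $Q_\tau(\mu_j+B/\omega)\to w_j$. ∎

### C.5 Proof of Thm. 3.5

Local finiteness was shown after Lemma C.1. Let $n_\tau$ be $\omega^{-1}$ times the counting measure of $\operatorname{supp}Q_\tau$.

**Lower bound on the number of atoms.** Let $J$ be a compact interval containing no $\mu_j$, $j\in\mathcal C$. In (18) take $\Phi=\Psi^2$, where $\Psi\in\mathcal S_1$ satisfies $\Psi(0)=1$ and approximates $\operatorname{sinc}x=\sin x/x$ in $L^2$, and hence uniformly. Since $\int\operatorname{sinc}^2=\pi$, retaining one atom on the left gives
$$\omega Q_\tau(\{y\})\le\pi\rho(y)+o(1),\tag{25}$$
uniformly in $y\in J$. Retaining two distinct atoms $y,y'\in J$, and using (25) to control the approximation error, gives
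$$\omega Q_\tau(\{y\})+\omega Q_\tau(\{y'\})\operatorname{sinc}^2(\omega(y'-y))\le\pi\rho(y)+o(1).\tag{26}$$
Weak convergence gives $\int_J\rho^{-1}dQ_\tau\to|J|$. By (25),
$$\liminf n_\tau(J)\ge|J|/\pi.$$

**Upper bound.** By Thm. 3.1, Lemma C.3 applies for every $\beta>1$. Any sequence $\tau\downarrow0$ thus has a subsequence along which some $\Phi_j$ is nonzero. Along it there are real points $x_\tau\to\mu_j$ with $F_\tau(x_\tau)\ge1$.

Every atom is a zero of $F_\tau$ of order at least two, because $F_\tau\ge0$ on $\mathbb R$. Jensen's formula on $|z-x_\tau|\le R$ and (20) give, for each $\beta'>1$,
$$2\omega\int\log^+\frac R{|y-x_\tau|}\,dn_\tau(y)\le\frac{4\beta'\omega R}\pi+O(\log\omega).$$
Hence the $n_\tau$ are locally bounded, and any vague limit $n_*$ satisfies
$$\int\log^+\frac R{|y-\mu_j|}\,dn_*(y)\le\frac{2R}\pi=\int\log^+\frac R{|y-\mu_j|}\,\frac{dy}\pi.$$
The lower bound gives $n_*\ge dy/\pi$. Since $R$ is arbitrary, $n_*=dy/\pi$. This proves the counting statement.

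**Masses and spacing.** On $J$ as above, the ratios $\omega Q_\tau(\{y\})/(\pi\rho(y))$ are at most $1+o(1)$, and their average over the atoms tends to 1. So all but $o(\omega)$ of them are $1+o(1)$.

By (26), two atoms with this property are at distance at least $(\pi-o(1))/\omega$. There are $(1-o(1))\omega|J|/\pi$ consecutive pairs of such atoms, and their gaps sum to at most $|J|$. Hence all but $o(\omega)$ of these gaps equal $(\pi+o(1))/\omega$.

Finally, by the counting statement, small neighborhoods of the points $\mu_j$ contain an arbitrarily small fraction of the atoms. The conclusion therefore extends to every bounded interval. ∎
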